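\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title[Two-way varying coefficients and discrete instruments]{How Few Instrument Values Can Identify a Two-Way Varying Coefficients Model?}
\author{Claude}
\date{Autonomous unpublished manuscript}

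\begin{document}

\begin{abstract}
A discrete instrument can identify the effects of a continuous treatment if the control regression is linear in $J$ known functions of the treatment, or in $K$ known functions of the control, with coefficients that vary with the other variable. We study the sum of these two specifications, which has $J+K$ unknown coefficient functions. For polynomials and other well conditioned known functions, the least number of instrument values that can identify the average structural function is exactly $\max(J,K)+1$. With fewer values, identification fails at every first stage. This number suffices when the coefficients have H\"older norms of polynomial growth and the instrument both shifts the treatment and makes it bunch strongly enough at instrument-specific values throughout its support. For such first stages, $J+1$ values also identify a sum of $J$ products of unknown functions that obey a given conditioning bound, and $J$ values do not. Smoothness is essential. For polynomial specifications with $J,K\geq2$, any number $m\geq3$ of instrument values, and an open and dense set of uniformly separated first stages, the model with a small enough H\"older exponent fits all Lipschitz regression functions and does not identify the average structural function.
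\end{abstract}

\maketitle

\noindent{\small\textsc{Keywords:} Order condition; Discrete instruments; Control variable; Varying coefficients; Bunching; Testability.}

\section{Introduction}

Instruments often take only a few values, even when the treatment is continuous and its effect differs across individuals. In a triangular model, a control variable reduces the identification of average effects to that of the control regression function (CRF), the mean outcome given the treatment and the control (\citet{IN2009}). The average structural function (ASF) of \citet{BP2003} is an integral of the CRF. An instrument with $m$ values reveals the CRF along only $m$ curves, so restrictions are needed to recover the rest of it.

\citet{NS2021,NS2025} study two such restrictions. In the first, the CRF is $p(X)'a(\eta)$, where $X$ is the treatment, $\eta$ is the control, $p$ is a vector of $J$ known functions and $a$ is unknown. In the second, it is $b(X)'q(\eta)$, where $q$ is a vector of $K$ known functions and $b$ is unknown. Each model is identified under a conditional nonsingularity condition, which requires $m\geq J$ in the first model and $m\geq K$ in the second. Theorem 9 of \citet{NS2025} shows that $m\geq J$ is necessary for identification of the ASF in the first model. These order conditions call for one instrument value per unknown function. To use them, a researcher must know in which argument the CRF has a simple form, and what that form is.

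In this paper we determine the least number of instrument values with which that knowledge can be dispensed with. Our main model is
\begin{equation}\label{eq:intro}
E[Y\mid X,\eta]=p(X)'a(\eta)+b(X)'q(\eta),
\end{equation}
with both $a$ and $b$ unknown. It nests the two specifications above. Counting unknown functions suggests the order condition $m\geq J+K$, and we confirm that this is necessary when the known functions are polynomials and the first stage has location-scale form. In general, however, the count fails in both directions.

Our first result is that the least possible number is $\max(J,K)+1$. We take the known functions to be well conditioned for interpolation, as polynomials are, and the coefficients to have H\"older norms of polynomial growth. With $m\leq\max(J,K)$ the ASF is not identified at any first stage. With one more value it is identified if the conditional quantile functions of the treatment are uniformly separated and the treatment bunches strongly enough, throughout its support, at values that depend on the instrument. Thus $J+1$ regression curves can determine a CRF with $2J$ unknown coefficient functions. The first stage can be real analytic with positive densities. In the polynomial case we also obtain a Lipschitz bound for the map from regression curves to the ASF.

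Our second result removes the known functions altogether. Suppose the CRF is a sum of at most $J$ products of an unknown function of the treatment and an unknown function of the control, and that both sets of functions obey a given conditioning bound. If bunching is strong enough relative to that bound, then $J+1$ instrument values identify the ASF. No first stage achieves this with $J$ values. The bound of Newey and Stouli for known treatment functions therefore rises by exactly one.

Our third result shows that no number of instrument values can take the place of smoothness. Suppose the known functions include affine functions, as in
\[
E[Y\mid X,\eta]=a_1(\eta)+a_2(\eta)X+b_1(X)+b_2(X)\eta .
\]
For every $m\geq3$ and an open and dense set of separated first stages, these four functions can fit any $m$ Lipschitz regression curves, provided they are only required to be H\"older continuous with a small enough exponent. The ASF is then not identified. Moreover, the two specifications of Newey and Stouli can both fit the same distribution exactly, each with arbitrarily many overidentifying instrument values, and yield different ASFs. This set of first stages contains those of our first result. For an explicit family we locate, up to a constant factor, the H\"older exponent at which identification sets in.

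The closest earlier work is that of Newey and Stouli and of \citet{MT2016}, who treat the model $p(X)'a(\eta)$. The case $J=K=1$ of (\ref{eq:intro}) is the additive model of \citet{NPV1999}. The case $K=1$ with polynomial $p$ is the model of \citet{FHMV2008}, whose argument differentiates the CRF in the treatment with the control held fixed. \citet{T2015} and \citet{DF2015} obtain identification with discrete instruments when outcome heterogeneity is scalar. We borrow from them the idea of passing repeatedly from one instrument value to another. \citet{DP2019} recover a kernel of finite rank from its values on a band, assuming analyticity. We know of no earlier result that identifies (\ref{eq:intro}), or a sum of unknown products, from fewer curves than unknown functions.

Our proofs also draw on classical ideas. The conditions on the first stage resemble the hypotheses of the ping-pong lemma (\citet[Section II.B]{dlH2000}), and the estimates in H\"older norms are of the type used by \citet{ITM1950}. The third result is a relative of the superposition theorem of \citet{K1957}, whose proof also combines staircase functions with successive corrections, and of its generic version in \citet{K1975}. That smoothness can obstruct such representations goes back to Vitushkin; see \citet{VH1967}. The proofs below do not invoke any of these theorems.

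Section \ref{sec:model} sets up the model and Section \ref{sec:id} gives the order conditions. Section \ref{sec:bunch} discusses the conditions on the first stage. Section \ref{sec:test} treats testability and the role of smoothness, and Section \ref{sec:conc} concludes. The Appendix contains the proofs.

\section{Modeling framework}\label{sec:model}

\subsection{Triangular model}

The instrument $Z$ takes each of the values $1,\ldots,m$ with positive probability, and
\begin{equation}\label{eq:tri}
Y=g(X,\varepsilon),\qquad X=h_Z(\eta),\qquad(\varepsilon,\eta)\text{ is independent of }Z .
\end{equation}
The dimension of $\varepsilon$ is unrestricted. The scalar $\eta$ is normalized to have a known distribution function $G$, with a positive density on $\R$ and finite moments of all orders, such as the standard normal.

Throughout, a \emph{first stage} is a list $h=(h_1,\ldots,h_m)$ of increasing bijections of $\R$ such that each $h_z$ and each inverse $r_z=h_z^{-1}$ is Lipschitz. We write $\Lambda\geq1$ for a common Lipschitz constant. The first stage is identified, because $r_z(x)=G^{-1}(F_{X|Z}(x|z))$.

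The CRF and the ASF are
\[
M(x,w)=\int g(x,e)\,dF_{\varepsilon|\eta}(e|w),\qquad \mu(x)=E[g(x,\varepsilon)]=E[M(x,\eta)].
\]
By (\ref{eq:tri}), $E[Y|X,\eta]=M(X,\eta)$, and the data reveal the $m$ regression functions
\begin{equation}\label{eq:data}
f_z(x)=E[Y\mid X=x,Z=z]=M(x,r_z(x)).
\end{equation}
We refer to the graph of $r_z$ as \emph{curve $z$}.

\subsection{CRFs with two sets of varying coefficients}

For $\alpha\in(0,1]$ and an interval $I$, let
\[
[f]_{\alpha,I}=\sup_{s\neq t\in I}\frac{|f(s)-f(t)|}{|s-t|^\alpha},\qquad\|f\|_{\alpha,I}=\sup_I|f|+[f]_{\alpha,I}.
\]
This norm is submultiplicative. Let $\cH^\alpha$ be the set of functions on $\R$ for which $\|f\|_{\alpha,[-T,T]}$ is bounded by some polynomial in $T$. The polynomial is not assumed to be known.

Let $\cP$ and $\cQ$ be subspaces of $\cH^1$, with bases $p=(p_1,\ldots,p_J)'$ and $q=(q_1,\ldots,q_K)'$. The class $\cM^\alpha=\cM^\alpha(\cP,\cQ)$ consists of the functions
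\begin{equation}\label{eq:model}
M(x,w)=p(x)'a(w)+b(x)'q(w),\qquad a_1,\ldots,a_J,b_1,\ldots,b_K\in\cH^\alpha .
\end{equation}
A term $p(x)'\Omega q(w)$, with $\Omega$ a constant matrix, can be assigned to either summand. This affects neither $M$ nor $\mu$.

\begin{assumption}\label{ass:known}
The spaces $\cP$ and $\cQ$ are known and contain the constants. Each is a Chebyshev space, that is, each of its nonzero elements has fewer zeros than the dimension of the space.
\end{assumption}

The leading case is the \emph{polynomial specification}, where $\cP$ and $\cQ$ are the polynomials of degree less than $J$ and $K$, respectively.

A structural model with a CRF of the form (\ref{eq:model}) is $Y=p(X)'\beta(\varepsilon)+p^*(X)'\gamma(\varepsilon)$. Here the coefficients $\beta(\varepsilon)$ on the known functions have a nonparametric mean given $\eta$. The functions $p^*$ are unknown and of any number, and $E[\gamma(\varepsilon)|\eta]$ is linear in $q(\eta)$.

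\subsection{Observational equivalence}

We say that the ASF is identified in a class of CRFs, at a given first stage, if any two structures (\ref{eq:tri}) with that first stage, with CRFs in the class, and with the same distribution of $(Y,X,Z)$ have the same ASF.

Call a function $u(x,w)$ \emph{null} if it vanishes on all $m$ curves. By (\ref{eq:data}), the continuous CRFs of two observationally equivalent structures differ by a null function. Conversely, suppose that $u$ is null. Appending $\eta$ to $\varepsilon$ and replacing $g(x,\varepsilon)$ by $g(x,\varepsilon)+u(x,\eta)$ leaves $(Y,X,Z)$ unchanged and adds $u$ to the CRF. Hence the ASF is identified in $\cM^\alpha$ if and only if $E[u(x,\eta)]\equiv0$ for every null $u\in\cM^\alpha$. This criterion does not depend on the true CRF.

\section{Identification}\label{sec:id}

\subsection{Necessary conditions}

We begin with a lower bound that holds for all first stages, and a larger one for the first stages most often used in practice.

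\begin{thm}\label{thm:lower}
Suppose Assumption \ref{ass:known} holds, and let $\alpha\in(0,1]$.

(i) If $m\leq\max(J,K)$, then the ASF is not identified in $\cM^\alpha$ at any first stage.

(ii) In the polynomial specification with $h_z(w)=\pi_z+\sigma_zw$, the ASF is not identified in $\cM^\alpha$ if $m<J+K$.
\end{thm}

Part (ii) agrees with the count of unknown functions. Nevertheless, it is the bound in part (i) that is sharp over all first stages.

\subsection{Sufficient conditions}

Fix constants $0<d\leq1$, $D\geq d$ and $0<\rho<1$.

\begin{assumption}[Separation]\label{ass:sep}
For all $t\in\R$ and all instrument values $z\neq k$,
\[
|h_z(t)-t|\leq D,\qquad|h_z(t)-h_k(t)|\geq d,\qquad|r_z(t)-r_k(t)|\geq d .
\]
\end{assumption}

\begin{assumption}[Bunching]\label{ass:bunch}
On each closed interval of length $d$, at least $m-1$ of the functions $r_1,\ldots,r_m$ are $\rho$-Lipschitz, and at least $m-1$ of the functions $h_1,\ldots,h_m$ are $\rho$-Lipschitz.
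\end{assumption}

Both assumptions concern only the distribution of $(X,Z)$. Distinct location shifts satisfy Assumption \ref{ass:sep}, but not Assumption \ref{ass:bunch}. Where $h_z$ has a small slope, individuals with different values of $\eta$ receive nearly the same treatment. Where $r_z$ has a small slope, few individuals receive the treatments in question. Assumption \ref{ass:bunch} thus says that each curve resembles a staircase, and that different curves have their steps in different places. An example is an experiment in which each arm offers its own grid of recommended doses and most subjects stay close to a recommendation.

We also need a uniform version of conditional nonsingularity. Given $d$ and $D$, call a space $\cS\subset\cH^1$ of dimension $n\geq1$ \emph{$\kappa$-regular} if
\begin{equation}\label{eq:reg}
\|s\|_{1,W}\leq\kappa\max_{i\leq n}|s(t_i)|
\end{equation}
for every $s\in\cS$, every closed interval $W$ of length $2D+d$, and all $t_1,\ldots,t_n\in W$ that are at least $d/(2n)$ apart. Necessarily $\kappa\geq1$. By Lagrange's formula, the polynomials of degree less than $n$ are $\kappa$-regular for some $\kappa=\kappa(n,d,D)$. The span of $1$ and any function whose slopes lie between two positive constants is also $\kappa$-regular for some $\kappa$. Define
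\begin{equation}\label{eq:C}
n_0=\lceil4D/d\rceil,\qquad C_0=(n_0+2)(1+2n_0\kappa),\qquad C_{JK}=2JK\kappa^3C_0 .
\end{equation}

\begin{thm}\label{thm:id}
Suppose that $\cP$ and $\cQ$ are $\kappa$-regular, that Assumptions \ref{ass:sep} and \ref{ass:bunch} hold with $C_{JK}\rho^\alpha<1$, and that $m\geq\max(J,K)+1$.

(i) The only null function in $\cM^\alpha$ is zero. Hence the CRF and the ASF are identified in $\cM^\alpha$.

(ii) In the polynomial specification there is a constant $C$ such that any $M,\widetilde M\in\cM^\alpha$, with regression functions $f_z,\widetilde f_z$ and ASFs $\mu,\widetilde\mu$, satisfy
\[
|\mu(x)-\widetilde\mu(x)|\leq C(1+|x|)^{J+K-1}\Delta\qquad\text{for all }x,
\]
where
\[
\Delta=\max_z\sup_t\max\big\{\|f_z-\widetilde f_z\|_{\alpha,[t,t+d]},\ \|(f_z-\widetilde f_z)\circ h_z\|_{\alpha,[t,t+d]}\big\}.
\]
\end{thm}

Example \ref{ex:main} below satisfies Assumptions \ref{ass:sep} and \ref{ass:bunch} with $d$ and $D$ fixed and $\rho$ arbitrarily small. So in the polynomial specification, for every $\alpha\in(0,1]$, the least $m$ for which some first stage identifies the ASF is $\max(J,K)+1$. The same holds for any spaces that satisfy Assumption \ref{ass:known} and are regular for those values of $d$ and $D$.

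To see why so few values can suffice, take $J=K=2$ and $m=3$. A null function satisfies
\[
a_1(r_z(x))+a_2(r_z(x))x+b_1(x)+b_2(x)r_z(x)=0,\qquad z=1,2,3.
\]
On any short interval, two of the three functions $r_z$ are nearly constant. If they were exactly constant, the two corresponding equations would force $b_1$ and $b_2$ to be affine there, whatever $a$ might be. The third instrument value ensures that two flat curves remain available while one curve climbs a step. For a strictly increasing first stage, the distance of $b$ from affine functions is at most a constant times $\rho^\alpha$ times the corresponding distance for $a$. The same three equations, read as functions of $w$, give this inequality with $a$ and $b$ interchanged. Both distances must then vanish, and what remains is a parametric model.

\begin{rem}
The constant $C_{JK}$ is not optimized, and the theorem requires $\rho$ to be very small. Its purpose is to show that the lower bound is attained. The proof uses both the growth restriction in $\cH^\alpha$ and the recurrence of bunching along the whole support.
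\end{rem}

\begin{rem}
A treatment with values in $(0,1)$ is covered by taking $X$ to be its logit and $G$ to be logistic. H\"older functions on $[0,1]$ then become elements of $\cH^\alpha$. Polynomials of degree less than $n$ on $[0,1]$ become $(1+e^t)^{1-n}$ times the span of $1,e^t,\ldots,e^{(n-1)t}$. That span is a translation invariant Chebyshev space, so it satisfies (\ref{eq:reg}) by compactness. Multiplying by a positive function with bounded logarithmic derivative only changes $\kappa$.
\end{rem}

\subsection{CRFs without known functions}

The condition on $\rho$ in Theorem \ref{thm:id} involves $\cP$ and $\cQ$ only through their dimensions and $\kappa$. This uniformity lets us treat unknown spaces. Let $\mathcal U(J,\kappa)$ be the class of CRFs
\[
M(x,w)=\varphi(x)'\chi(w),
\]
where $\varphi$ and $\chi$ have a common length $n\leq J$ and each is a basis of a $\kappa$-regular space. None of $n$, $\varphi$ and $\chi$ is known. Such a CRF arises from $Y=\varphi(X)'\beta(\varepsilon)$, with $\chi(\eta)=E[\beta(\varepsilon)|\eta]$.

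\begin{thm}\label{thm:unknown}
(i) If $m\geq J+1$ and Assumptions \ref{ass:sep} and \ref{ass:bunch} hold with $C_{JJ}\rho<1$, then the CRF and the ASF are identified in $\mathcal U(J,\kappa)$.

(ii) Let $m\leq J$ and take any first stage. Suppose that the true $\varphi$ and $\chi$ span $J$-dimensional spaces that are $\kappa'$-regular for some $\kappa'<\kappa$, that $\varphi$ spans a Chebyshev space, and that $\mu\not\equiv0$. Then there is an observationally equivalent structure with CRF in $\mathcal U(J,\kappa)$ and a different ASF.
\end{thm}

Part (i) is a global result, although the model is nonlinear. The reason is that the difference $\varphi'\chi-\widetilde\varphi'\widetilde\chi$ of two candidates has the form (\ref{eq:model}), with $\varphi$ and $\widetilde\chi$ in the roles of $p$ and $q$.

\section{Discussion of bunching}\label{sec:bunch}

Bunching in the sense of Assumption \ref{ass:bunch} requires neither atoms nor gaps in the distribution of the treatment.

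\begin{example}\label{ex:main}
For $0<\lambda<1/(4m^2)$ let
\[
s_\lambda(t)=\int_0^t\frac{\lambda\,dv}{\sin^2\pi v+\lambda^2\cos^2\pi v},\qquad
h_z(w)=\frac{s_\lambda(3w+\tau_z)+\tau_z}{3},\qquad\tau_z=\frac zm-\frac12 .
\]
This first stage is real analytic. It satisfies Assumptions \ref{ass:sep} and \ref{ass:bunch} with
\[
d=1/(6m),\qquad D=1/2,\qquad\rho=4m^2\lambda,\qquad\Lambda=1/\lambda .
\]
These claims are verified in the Appendix.
\end{example}

Our negative results use a weaker condition, which does not involve slopes.

\begin{assumption}[Focal treatments]\label{ass:focal}
There are sets $A_1,\ldots,A_m\subset\R$, at positive distances from one another, such that for each $w$ we have $h_z(w)\in A_z$ for at least $m-1$ values of $z$.
\end{assumption}

Here $A_z$ is a set of focal treatments for instrument value $z$. Each individual chooses a focal treatment under all instrument values but at most one.

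Let $\mathcal F_m$ be the set of first stages that satisfy Assumption \ref{ass:sep} for some $d$ and $D$. We equip it with the distance $\max_z\sup_w|h_z(w)-\widetilde h_z(w)|$.

\begin{thm}\label{thm:dense}
(i) For each $h\in\mathcal F_m$ and each neighborhood of $h$, there are $d$ and $D$ such that, for every $\rho\in(0,1)$, the neighborhood contains a first stage satisfying Assumptions \ref{ass:sep} and \ref{ass:bunch} with constants $d$, $D$ and $\rho$.

(ii) Assumption \ref{ass:bunch} implies Assumption \ref{ass:focal}.

(iii) Assumption \ref{ass:focal} holds on an open and dense subset of $\mathcal F_m$.
\end{thm}

In the polynomial specification with $m>\max(J,K)$, the first stages that identify the ASF in $\cM^\alpha$ are therefore dense in $\mathcal F_m$. In particular, they come arbitrarily close to location shifts, at which identification fails for all $m<J+K$.

\section{Model testability}\label{sec:test}

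Newey and Stouli identify each of their two models without any smoothness of the coefficients. Theorem 10 of \citet{NS2025} and the remark following it characterize the testable implications. One might expect the sum of the two models to be likewise identified and testable once $m$ is large. The next result shows that this fails for every $m\geq3$, on an open and dense subset of $\mathcal F_m$.

\begin{thm}\label{thm:test}
Suppose that $m\geq3$, that Assumptions \ref{ass:sep} and \ref{ass:focal} hold, and that $\cP$ and $\cQ$ contain the affine functions. Then the following hold for all sufficiently small $\alpha>0$.

(i) For any $f_1,\ldots,f_m\in\cH^\alpha$ there is $M\in\cM^\alpha$ with $M(x,r_z(x))=f_z(x)$ for all $x$ and $z$. Every distribution of $(Y,X,Z)$ with this first stage and with regression functions in $\cH^\alpha$ is generated by a structure (\ref{eq:tri}) whose CRF lies in $\cM^\alpha$.

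(ii) The ASF is not identified in $\cM^\alpha$.

(iii) Suppose also that $\cQ$ contains the quadratic polynomials and that $2D^2<\Var(\eta)$. Fix a compact interval $I$, on which the bound for $\alpha$ may depend. For every Lipschitz function $\xi$ on $I$ there is a null $u\in\cM^\alpha$ such that $E[u(x,\eta)]-\xi(x)$ is affine on $I$.
\end{thm}

Under the conditions of part (iii), the ASF on $I$ can be changed by any Lipschitz function, up to an affine term, without changing the data. The failures of identification and testability persist if $\cM^\alpha$ is enlarged to allow all square integrable coefficients.

Theorem \ref{thm:test} also bears on the choice between the two original specifications.

\begin{cor}\label{cor:two}
Suppose that Assumptions \ref{ass:known}, \ref{ass:sep} and \ref{ass:focal} hold, that $\cP$ and $\cQ$ contain the affine functions, and that $m\geq\max(J,K,3)$. Then $E[p(X)p(X)'|\eta]$ and $E[q(\eta)q(\eta)'|X]$ are nonsingular with probability one. Yet there are two observationally equivalent structures with different ASFs, one with CRF of the form $p(x)'a(w)$ and one with CRF of the form $b(x)'q(w)$, where $a$ and $b$ have components in $\cH^\alpha$ for some $\alpha>0$.
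\end{cor}

For this distribution, each specification point identifies an ASF and satisfies all of its overidentifying restrictions, however large $m$ is. The two answers still disagree.

By Theorem \ref{thm:dense}(ii), Theorems \ref{thm:id} and \ref{thm:test} can apply to the same first stage, with different exponents $\alpha$. In Example \ref{ex:main} the two ranges of exponents match up to a constant factor.

\begin{cor}\label{cor:threshold}
Consider the polynomial specification with $J,K\geq2$, any $m\geq\max(J,K)+1$, and the first stage of Example \ref{ex:main} with $\lambda\leq(2m)^{-4}$. There are positive constants $c_1$ and $c_2$, depending only on $J$, $K$ and $m$, such that the following holds for $\alpha\in(0,1]$. If $\alpha>c_2/\log(1/\lambda)$, then the ASF is identified in $\cM^\alpha$. If $\alpha<c_1/\log(1/\lambda)$, then parts (i) and (ii) of Theorem \ref{thm:test} hold.
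\end{cor}

\section{Conclusion}\label{sec:conc}

One instrument value beyond the order conditions of Newey and Stouli is necessary to nest their two specifications in a single model, or to treat the known functions as unknown. Under separation, strong bunching and the stated regularity conditions, one additional value is also sufficient. The gain depends on smoothness in a way that their results do not. When the known functions include affine functions and the coefficients may be rough enough, the same first stages leave the nesting model unidentified and untestable, however many values the instrument takes. We have not characterized all the first stages that identify the ASF.

\appendix

\section{Proofs}

The class $\cM^\alpha$, the notion of a null function, and Assumptions \ref{ass:known}--\ref{ass:bunch} are unchanged when $(x,\cP,h)$ and $(w,\cQ,r)$ are interchanged. We refer to this as symmetry.

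\subsection{Proof of Theorem \ref{thm:lower}}

The following lemma deals with curves that may meet.

\begin{lem}\label{lem:bump}
For any first stage there are a nonzero Lipschitz function $\xi\geq0$ with compact support and a finite union $U$ of disjoint compact intervals such that:

(a) each $\xi\circ h_z$ has its support in the interior of $U$;

(b) on each interval of $U$, any two of $h_1,\ldots,h_m$ coincide either everywhere or nowhere.
\end{lem}

\begin{proof}
Let $N$ be the union of the boundaries of the closed sets $\{h_z=h_k\}$, $z\neq k$. It is closed and nowhere dense, and so is $\bigcup_zh_z(N)$. Choose $x_0$ outside the latter set. Let $U$ consist of small disjoint compact intervals that avoid $N$ and are centered at the distinct points among $r_1(x_0),\ldots,r_m(x_0)$. An interval that avoids the boundary of a set lies inside or outside that set, which gives (b). A tent function $\xi$ with small enough support around $x_0$ satisfies (a).
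\end{proof}

Part (i). Suppose $m\leq J$. For $w\in U$, let $x$ run in increasing order through the distinct values among $h_1(w),\ldots,h_m(w)$. Let $P(w)$ be the matrix with rows $p(x)'$ and $v(w)$ the vector with entries $\xi(x)$. By (b), on each interval of $U$ these have constant size and are Lipschitz. The Chebyshev property gives $P(w)$ full row rank. Define
\[
a(w)=-P(w)'\{P(w)P(w)'\}^{-1}v(w)\quad(w\in U),\qquad a(w)=0\quad(w\notin U).
\]
By (a), $a$ is Lipschitz with compact support, and $u(x,w)=\xi(x)+p(x)'a(w)$ is null. It belongs to $\cM^\alpha$ because $1\in\cQ$. If $E[u(x,\eta)]=\xi(x)+p(x)'E[a(\eta)]$ vanished identically, then $\xi$ would be a nonzero element of $\cP$ with infinitely many zeros. This is impossible, so the ASF is not identified.

Suppose $m\leq K$. By symmetry there is a null function $u(x,w)=\xi(w)+b(x)'q(w)$ in $\cM^\alpha$, where $\xi\geq0$ is continuous and nonzero and $b$ has compact support. For large $x$ we have $E[u(x,\eta)]=E[\xi(\eta)]>0$.

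Part (ii). The polynomial $u(x,w)=\prod_{z=1}^m(x-\pi_z-\sigma_zw)$ is null. Its degree is less than $J+K$, so each of its monomials $x^iw^k$ has $i<J$ or $k<K$. Hence $u\in\cM^\alpha$. Finally, $E[u(x,\eta)]$ is a monic polynomial of degree $m$, and so is not zero. \qed

\subsection{Proof of Theorem \ref{thm:id}}

Write
\[
I_t=[t,t+d],\qquad W_t=[t-D,t+d+D],\qquad\dist_I(f,\cS)=\min_{s\in\cS}\|f-s\|_{\alpha,I}.
\]
By Assumption \ref{ass:sep}, each $h_z$ and each $r_z$ maps $I_t$ into $W_t$. Also $I_t\subset W_s$ whenever $|s-t|\leq D$. Since $d\leq1$, we have $\|f\|_{\alpha,I_t}\leq\|f\|_{1,I_t}$.

Let $\cS$ be $\kappa$-regular, of dimension $n$. An interval of length $d/2$ contains $n$ points spaced $d/(2n)$ apart. Applying (\ref{eq:reg}) on overlapping intervals therefore shows that an element of $\cS$ vanishing on an interval of length $d/2$ vanishes on $\R$. It follows that interpolation in $\cS$ at nodes as in (\ref{eq:reg}) has a unique solution. The Lagrange basis functions, each equal to one at one node and zero at the others, have $\|\cdot\|_{1,W}$ norm at most $\kappa$.

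\begin{lem}\label{lem:glue}
If $\cS$ is $\kappa$-regular and $f\in\cH^\alpha$, then
\[
\dist_{W_t}(f,\cS)\leq C_0\sup_{|s-t|\leq D}\dist_{I_s}(f,\cS).
\]
\end{lem}

\begin{proof}
Call the supremum $e$, and put $t_i=t-D+2Di/n_0$ for $0\leq i\leq n_0$. The intervals $I_{t_i}$ have union $W_t$, and consecutive ones overlap in length at least $d/2$. Choose $s_i\in\cS$ with $\|f-s_i\|_{\alpha,I_{t_i}}\leq e$. On an overlap we have $|s_{i+1}-s_i|\leq2e$, so $\|s_{i+1}-s_i\|_{1,W_t}\leq2\kappa e$ by (\ref{eq:reg}). Hence $\|f-s_0\|_{\alpha,I_{t_i}}\leq(1+2n_0\kappa)e$ for every $i$. Any subinterval of $W_t$ splits into at most $n_0+1$ pieces, each contained in some $I_{t_i}$. Thus $\|f-s_0\|_{\alpha,W_t}\leq(n_0+2)(1+2n_0\kappa)e$.
\end{proof}

We turn to the theorem. Let $u=p'a+b'q\in\cM^\alpha$ and $u_z(x)=u(x,r_z(x))$. Suppose that
\[
\Delta=\max_z\sup_t\max\{\|u_z\|_{\alpha,I_t},\|u_z\circ h_z\|_{\alpha,I_t}\}
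\]
is finite. For part (i), $u$ is null and $\Delta=0$. For part (ii), $u=M-\widetilde M$, and there is nothing to prove if $\Delta=\infty$. Define
\[
A(t)=\sup_{x\in W_t}\dist_{I_t}(u(x,\cdot),\cQ),\qquad B(t)=\sup_{w\in W_t}\dist_{I_t}(u(\cdot,w),\cP).
\]
Both are bounded by a polynomial in $|t|$. Let $A^*(t)$ and $B^*(t)$ be their suprema over $[t-D,t+D]$.

\smallskip
\emph{Step 1: a local representation.} Fix $t$. Let $x_j=t+jd/J$ for $1\leq j\leq J$, and let $\ell_1,\ldots,\ell_J\in\cP$ be the Lagrange basis at these nodes. We have $x_j\in W_s$ whenever $|s-t|\leq D$. So by Lemma \ref{lem:glue} there are functions $e_j$ with
\begin{equation}\label{eq:ej}
u(x_j,\cdot)-e_j\in\cQ,\qquad\|e_j\|_{\alpha,W_t}\leq C_0A^*(t).
\end{equation}
Since $p(x)=\sum_j\ell_j(x)p(x_j)$, the terms involving $a$ cancel in $u(x,\cdot)-\sum_j\ell_j(x)u(x_j,\cdot)$. Consequently
\begin{equation}\label{eq:inQ}
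u(x,\cdot)-\sum_j\ell_j(x)e_j\in\cQ\qquad\text{for every }x.
\end{equation}

Since $m-1\geq K$, Assumption \ref{ass:bunch} provides a set $S$ of $K$ instrument values for which $r_z$ is $\rho$-Lipschitz on $I_t$. For $x\in I_t$, the nodes $r_z(x)$, $z\in S$, lie in $W_t$ and are at least $d$ apart. Let $L_z(x,\cdot)\in\cQ$, $z\in S$, be the Lagrange basis at these nodes. Interpolating the function in (\ref{eq:inQ}) gives, for $x\in I_t$ and $w\in W_t$,
\begin{equation}\label{eq:rep}
u(x,w)=\sum_j\ell_j(x)\{e_j(w)-c_j(x,w)\}+\sum_{z\in S}L_z(x,w)u_z(x),
\end{equation}
where $c_j(x,w)=\sum_{z\in S}L_z(x,w)e_j(r_z(x))$.

\smallskip
\emph{Step 2: contraction.} Let $x,\bar x\in I_t$ and $w\in W_t$. For $k\in S$ we have $L_z(x,r_k(x))=L_z(\bar x,r_k(\bar x))$, since both sides equal $1(z=k)$. Applying (\ref{eq:reg}) to $L_z(x,\cdot)-L_z(\bar x,\cdot)$ at the nodes $r_k(x)$ gives
\[
|L_z(x,w)-L_z(\bar x,w)|\leq\kappa\max_{k\in S}|L_z(\bar x,r_k(\bar x))-L_z(\bar x,r_k(x))|\leq\kappa^2\rho|x-\bar x|.
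\]
In particular $\|L_z(\cdot,w)\|_{\alpha,I_t}\leq2\kappa^2$. Using $\rho|x-\bar x|\leq1$, we also obtain
\begin{align*}
|c_j(x,w)-c_j(\bar x,w)|&\leq K\Big\{\kappa^2\rho|x-\bar x|\sup_{W_t}|e_j|+\kappa[e_j]_{\alpha,W_t}(\rho|x-\bar x|)^\alpha\Big\}\\
&\leq K\kappa^2\rho^\alpha\|e_j\|_{\alpha,W_t}|x-\bar x|^\alpha .
\end{align*}
With (\ref{eq:ej}), this yields $\|c_j(\cdot,w)-c_j(t,w)\|_{\alpha,I_t}\leq2K\kappa^2\rho^\alpha C_0A^*(t)$. Now subtract from (\ref{eq:rep}) the function $x\mapsto\sum_j\ell_j(x)\{e_j(w)-c_j(t,w)\}$, which belongs to $\cP$. Since $\|\ell_j\|_{\alpha,I_t}\leq\kappa$,
\[
B(t)\leq C_{JK}\rho^\alpha A^*(t)+2K\kappa^2\Delta .
\]
By symmetry, using $m-1\geq J$,
\[
A(t)\leq C_{JK}\rho^\alpha B^*(t)+2J\kappa^2\Delta .
\]

Put $\gamma=C_{JK}\rho^\alpha<1$ and $N(T)=\sup_{|t|\leq T}\max\{A(t),B(t)\}$. Iterating the last two inequalities $n$ times gives
\[
N(T)\leq\gamma^nN(T+nD)+\frac{2(J+K)\kappa^2}{1-\gamma}\Delta .
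\]
The first term tends to zero, because $N$ grows at most polynomially. Substituting the resulting bound into (\ref{eq:ej}) and (\ref{eq:rep}), we find a constant $C_1$, depending on neither $u$ nor $t$, such that
\begin{equation}\label{eq:band}
|u(x,w)|\leq C_1\Delta\qquad\text{on }I_t\times W_t .
\end{equation}
In particular, this bound holds whenever $|x-w|\leq D$.

\smallskip
\emph{Step 3: part (i).} Let $\Delta=0$. By (\ref{eq:band}), $p(x_j)'a(w)=-b(x_j)'q(w)$ for $w\in W_t$ and $1\leq j\leq J$. The vectors $p(x_j)$ are linearly independent, so $a=\Omega_tq$ on $W_t$ for a constant matrix $\Omega_t$. If $|s-t|\leq D$, then $W_s\cap W_t$ contains $I_t$, so $\Omega_s=\Omega_t$. Therefore $a=\Omega q$ on $\R$ for a single matrix $\Omega$, and $u(x,\cdot)\in\cQ$ for every $x$. As $u(x,\cdot)$ vanishes on $W_x$, it vanishes everywhere.

\smallskip
\emph{Step 4: part (ii).} Let $\tau=\pm D/(2J)$, and let $\nabla$ be the difference operator in $x$ with step $\tau$. Since $\nabla^J$ annihilates $\cP$, the function $\nabla^Ju(x,\cdot)$ is a polynomial of degree less than $K$. By (\ref{eq:band}) it is bounded by $2^JC_1\Delta$ on $[x-D/2,x+D/2]$. Lagrange's formula then gives a constant $C_2$ with
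\[
|\nabla^Ju(x,w)|\leq C_2(1+|x-w|)^{K-1}\Delta\qquad\text{for all }x,w .
\]
Given $(x,w)$, choose the sign of $\tau$ so that $x=x_0+n\tau$, with $n\geq0$ an integer and $x_0$ between $w$ and $w+\tau$. The first $J$ terms of the sequence $i\mapsto u(x_0+i\tau,w)$ are bounded by (\ref{eq:band}), and its $J$th differences are bounded by the last display. Summing $J$ times gives $|u(x,w)|\leq C_3(1+|x-w|)^{J+K-1}\Delta$ for a constant $C_3$. Integration with respect to $G$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:unknown}}

Part (i). Let $\varphi'\chi$ and $\widetilde\varphi'\widetilde\chi$ in $\mathcal U(J,\kappa)$ be the CRFs of observationally equivalent structures. Let $\cP$ be the span of $\varphi$ and $\cQ$ the span of $\widetilde\chi$. Both spaces are $\kappa$-regular, of dimension at most $J$. The difference of the CRFs is a null element of $\cM^1(\cP,\cQ)$, with $a=\chi$ and $b=-\widetilde\varphi$. The constant in (\ref{eq:C}) increases with the dimensions, so Theorem \ref{thm:id}(i) applies and the difference is zero.

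Part (ii). Let $e=E[\chi(\eta)]$, which is nonzero because $\mu=\varphi'e$. Take $\xi$, $U$, $P$ and $v$ as in the proof of Theorem \ref{thm:lower}, with $\varphi$ in place of $p$. For small $\tau>0$, the matrix $P_\tau(w)=P(w)+\tau v(w)e'$ has full row rank, uniformly on $U$. Define
\[
\widetilde\varphi=\varphi+\tau\xi e,\qquad\widetilde\chi=\chi+a_\tau,\qquad a_\tau=-\tau(e'\chi)P_\tau'(P_\tau P_\tau')^{-1}v\ \text{ on }U,
\]
with $a_\tau=0$ outside $U$. On every curve, $\widetilde\varphi(x)'a_\tau(w)=-\tau\xi(x)e'\chi(w)$. Hence $\widetilde\varphi'\widetilde\chi-\varphi'\chi$ is null.

Both perturbations have fixed compact supports, and their suprema and Lipschitz constants are $O(\tau)$. We check that $\widetilde\varphi$ is a basis of a $\kappa$-regular space. Only the intervals $W$ that meet the support of the perturbation matter. These intervals, together with their admissible nodes, form a compact family on which the matrix $(\varphi(t_1),\ldots,\varphi(t_J))$ is nonsingular. So $\|c\|\leq C\max_i|c'\varphi(t_i)|$ for all $c\in\R^J$, uniformly on the family. It follows that
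\[
\|c'\widetilde\varphi\|_{1,W}\leq\{\kappa'+O(\tau)\}\max_i|c'\varphi(t_i)|\leq\frac{\kappa'+O(\tau)}{1-O(\tau)}\max_i|c'\widetilde\varphi(t_i)|,
\]
and that the components of $\widetilde\varphi$ are linearly independent. The same argument applies to $\widetilde\chi$. Thus $\widetilde\varphi'\widetilde\chi\in\mathcal U(J,\kappa)$ for small $\tau$.

The two ASFs differ by $\varphi(x)'E[a_\tau(\eta)]+\tau\{e'e+e'E[a_\tau(\eta)]\}\xi(x)$. The factor in braces is positive for small $\tau$, and $\xi$ is not in the Chebyshev space spanned by $\varphi$. So the difference is not identically zero. \qed

\subsection{Verification of Example \ref{ex:main}}

The function $s_\lambda$ is the increasing continuous solution of $\tan\pi s_\lambda(t)=\lambda^{-1}\tan\pi t$ with $s_\lambda(0)=0$, as differentiation shows. It fixes every multiple of $1/2$, so $|s_\lambda(t)-t|\leq1/2$. Since $|\tau_z|\leq1/2$, it follows that $|h_z(w)-w|\leq1/2$. We also have
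\[
r_z(x)=\frac{s_\lambda^{-1}(3x-\tau_z)-\tau_z}{3},\qquad(s_\lambda^{-1})'(t)=\frac{\lambda}{\cos^2\pi t+\lambda^2\sin^2\pi t}.
\]
Monotonicity of $s_\lambda$ gives $h_{z+1}-h_z\geq1/(3m)$ and $r_z-r_{z+1}\geq1/(3m)$. All slopes lie in $[\lambda,1/\lambda]$.

As $w$ ranges over an interval of length $d$, the variable $3w$ ranges over an interval of length $1/(2m)$. The sets $\mathbb Z-\tau_z$ are at least $1/m$ apart, so at most one of them is at distance less than $1/(4m)$ from the latter interval. For every other $z$ we have $|\sin\pi(3w+\tau_z)|\geq1/(2m)$ throughout, and hence $h_z'\leq4m^2\lambda$. The same argument with the sets $\mathbb Z+1/2+\tau_z$ applies to $r_z$. \qed

\subsection{Proof of Theorem \ref{thm:dense}}

Part (i). Let $h$ satisfy Assumption \ref{ass:sep} with constants $d_1$ and $D_1$. Take $\delta>0$, and put $\delta'=\delta/(2\Lambda)$ and $\lambda=\min\{1/(4m),\rho/(4\Lambda)\}$. Fix $z$. For $i\in\mathbb Z$ let $w_i=\delta(i+z/m)$, and let $x_i$ be a point of $\delta'(\mathbb Z+z/m)$ nearest to $h_z(w_i)$. Then $\delta'\leq x_{i+1}-x_i\leq2\Lambda\delta$. Let $\widetilde h_z$ be the piecewise linear function through the points
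\[
(w_i,x_i)\quad\text{and}\quad(w_i+\lambda\delta,\ x_{i+1}-\lambda\delta'),\qquad i\in\mathbb Z .
\]
It is increasing and Lipschitz, with a Lipschitz inverse $\widetilde r_z$. Moreover $|\widetilde h_z-h_z|\leq3\Lambda\delta$, and hence $|\widetilde r_z-r_z|\leq3\Lambda^2\delta$. We can therefore choose $\delta$, independently of $\rho$, so that $\widetilde h$ lies in the given neighborhood and satisfies Assumption \ref{ass:sep} with $D=D_1+1$ and $d=\min\{d_1/2,\delta'/(4m)\}$.

The slope of $\widetilde h_z$ is at most $\lambda\leq\rho$, except within $\lambda\delta$ of $\delta(\mathbb Z+z/m)$. The slope of $\widetilde r_z$ is at most $4\Lambda\lambda\leq\rho$, except within $\lambda\delta'$ of $\delta'(\mathbb Z+z/m)$. In both cases the exceptional sets for different $z$ are at least $\delta'/(2m)>d$ apart. So Assumption \ref{ass:bunch} holds.

Part (ii). Let $A_z$ be the set of points having no neighborhood on which $r_z$ is $\rho$-Lipschitz. Define $B_z$ in the same way from $h_z$. Two points less than $d$ apart lie in the interior of an interval of length $d$. Hence Assumption \ref{ass:bunch} implies that the sets $A_z$ are at least $d$ apart and that the sets $B_z$ are disjoint. If $h_z(w)\notin A_z$, then near $w$ the function $h_z$ expands distances by a factor of at least $1/\rho>\rho$, so $w\in B_z$. For a given $w$, this happens for at most one $z$.

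Part (iii). Density follows from parts (i) and (ii). For openness, suppose Assumption \ref{ass:focal} holds for $h$ with sets at least $d_0>0$ apart. It then holds for every first stage within $d_0/3$ of $h$, with each $A_z$ replaced by its closed $d_0/3$-neighborhood. \qed

\subsection{Proof of Theorem \ref{thm:test}}

We construct an approximate solution of (\ref{eq:data}) whose error is smaller than the data in a weighted norm, and then correct it repeatedly.

By Assumption \ref{ass:sep} and continuity, we may label the instrument values so that $h_1<\cdots<h_m$. For $k\neq z$, both $h_k(w)-h_z(w)$ and $r_z(x)-r_k(x)$ then have the sign of $k-z$, and their absolute values lie in $[d,2D]$.

\begin{lem}\label{lem:peak}
Let $\Gamma=2+2D/d$ and $0<\tau\leq\Gamma^{-m-1}$. Put $\theta=1-\tau/2$ and $\omega_z=1+\tau\Gamma^z$. The functions
\[
P_z(x,w)=1+\frac{\tau\Gamma^z}{d\,\omega_z}\{x-h_z(w)\},\qquad Q_z(x,w)=1+\frac{\tau\Gamma^z}{d\,\omega_z}\{r_z(x)-w\}
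\]
equal one on curve $z$. On curve $k\neq z$ they are at most $\theta\omega_k/\omega_z$ in absolute value.
\end{lem}

\begin{proof}
The first claim is immediate. On curve $k\neq z$, each of $\omega_zP_z$ and $\omega_zQ_z$ has the form $1+\tau\Gamma^z(1+t/d)$, where $t$ has the sign of $k-z$ and $d\leq|t|\leq2D$. This quantity is at least $1-\tau\Gamma^{z+1}\geq0$. If $k<z$, it is at most $1\leq\omega_k-\tau$. If $k>z$, it is at most $1+\tau\Gamma^z(\Gamma-1)\leq\omega_k-\tau$. Finally, $\omega_k-\tau\leq\theta\omega_k$ because $\omega_k\leq2$.
\end{proof}

For parts (i) and (ii), take $\tau=\Gamma^{-m-1}$ and any $\alpha\in(0,1]$ such that
\begin{equation}\label{eq:small}
\vartheta=\theta\Lambda^{2\alpha}<1 .
\end{equation}

\emph{Step 1: an approximate solution.} Each $A_z$ is nonempty. Otherwise Assumption \ref{ass:focal} would force all the other sets, of which there are at least two, to equal $\R$. Let $d_0>0$ be the least distance between two of the sets, and define
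\[
\nu_z(x)=\max\{0,1-3\dist(x,A_z)/d_0\},\qquad\psi_z(w)=1-\nu_z(h_z(w)).
\]
These functions are Lipschitz, with values in $[0,1]$. At most one $\nu_z(x)$ is nonzero at each $x$. By Assumption \ref{ass:focal}, at most one $\psi_z(w)$ is nonzero at each $w$. On curve $k$ we have $\nu_k(x)+\psi_k(w)=1$, and therefore
\begin{equation}\label{eq:pu}
\sum_{z\neq k}\{\nu_z(x)+\psi_z(w)\}\leq\{1-\nu_k(x)\}+\{1-\psi_k(w)\}=1 .
\end{equation}

For $f=(f_1,\ldots,f_m)$ with components in $\cH^\alpha$, let
\[
(\cT f)(x,w)=\sum_z\nu_z(x)f_z(x)Q_z(x,w)+\sum_z\psi_z(w)f_z(h_z(w))P_z(x,w).
\]
The first sum lies in $\cQ$ as a function of $w$, and the second is affine in $x$. Their coefficients are in $\cH^\alpha$, so $\cT f\in\cM^\alpha$. On curve $k$,
\begin{equation}\label{eq:restrict}
(\cT f)(x,r_k(x))=f_k(x)+(\cL f)_k(x),
\end{equation}
where
\[
(\cL f)_k(x)=\sum_{z\neq k}\big\{c_{kz}(x)f_z(x)+\bar c_{kz}(x)f_z(h_z(r_k(x)))\big\},
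\]
with $c_{kz}(x)=\nu_z(x)Q_z(x,r_k(x))$ and $\bar c_{kz}(x)=\psi_z(r_k(x))P_z(x,r_k(x))$. These coefficients are bounded and Lipschitz, so their $\alpha$-H\"older seminorms on $\R$ are finite. By Lemma \ref{lem:peak} and (\ref{eq:pu}),
\begin{equation}\label{eq:rows}
\sum_{z\neq k}\{|c_{kz}(x)|+|\bar c_{kz}(x)|\}\,\omega_z\leq\theta\omega_k .
\end{equation}

\emph{Step 2: correction.} Define
\[
S_T(f)=\max_z\omega_z^{-1}\sup_{[-T,T]}|f_z|,\qquad R_T(f)=\max_z\omega_z^{-1}[f_z]_{\alpha,[-T,T]}.
\]
Each map $h_z\circ r_k$ is $\Lambda^2$-Lipschitz and moves points by at most $2D$. By (\ref{eq:rows}) and the product rule for increments, there is a constant $C$ such that, for all $T$,
\[
S_T(\cL f)\leq\vartheta S_{T+2D}(f),\qquad R_T(\cL f)\leq\vartheta R_{T+2D}(f)+CS_{T+2D}(f).
\]
By induction,
\[
S_T(\cL^nf)\leq\vartheta^nS_{T+2nD}(f),\qquad R_T(\cL^nf)\leq\vartheta^nR_{T+2nD}(f)+Cn\vartheta^{n-1}S_{T+2nD}(f).
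\]
Since $S_T(f)$ and $R_T(f)$ grow at most polynomially, these bounds are summable in $n$, and the sums grow at most polynomially in $T$. Hence $f^*=\sum_{n\geq0}(-\cL)^nf$ has components in $\cH^\alpha$ and satisfies $f^*+\cL f^*=f$. By (\ref{eq:restrict}), the function $M=\cT f^*\in\cM^\alpha$ satisfies $M(x,r_z(x))=f_z(x)$ for all $x$ and $z$.

\smallskip
\emph{Step 3: part (i).} It remains to reproduce a given distribution with regression functions $f_z$. Let $\zeta_z(\cdot|w)$ be the conditional quantile function of $Y-f_z(X)$ given $\eta=w$ and $Z=z$, in a version that integrates to zero for every $w$. Take $U$ uniform on $(0,1)$ and independent of $(\eta,Z)$. Set $\varepsilon=(\eta,U)$ and
\[
g(x,\varepsilon)=M(x,\eta)+\sum_z1\{x=h_z(\eta)\}\,\zeta_z(U|\eta).
\]
This structure satisfies (\ref{eq:tri}) and has CRF $M$. Because the curves are disjoint, it generates the given distribution.

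\smallskip
\emph{Step 4: part (ii).} Let $\xi$ be bounded and Lipschitz, and apply Step 2 with $f_1=\cdots=f_m=\xi$. Then $u(x,w)=\xi(x)-(\cT f^*)(x,w)$ is a null element of $\cM^\alpha$. Since each $P_z$ is affine in $x$,
\begin{equation}\label{eq:asf}
E[u(x,\eta)]=\xi(x)-\sum_z\nu_z(x)f_z^*(x)E[Q_z(x,\eta)]-l(x)
\end{equation}
for an affine function $l$. The supports of $\nu_1,\ldots,\nu_m$ are disjoint nonempty closed sets, so they do not cover the connected set $\R$. Hence all the $\nu_z$ vanish on some open interval. If $\xi$ is not affine on that interval, then (\ref{eq:asf}) is not identically zero.

\smallskip
\emph{Step 5: part (iii).} Let $x_I$ be the point of $I$ nearest to $x$, and put $\sigma_z^2(x)=E[\{\eta-r_z(x_I)\}^2]$. This function is Lipschitz, and lies between $\Var(\eta)$ and some finite constant $\bar\sigma^2$. Replace $Q_z$ by
\[
Q_z(x,w)=1-\{w-r_z(x)\}^2/\sigma_z^2(x).
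\]
The new function lies in $\cQ$ for each $x$, has coefficients in $\cH^1$, and equals one on curve $z$. On curve $k\neq z$ it is Lipschitz in $x$ and takes values in
\[
\big[\,1-4D^2/\Var(\eta),\ 1-d^2/\bar\sigma^2\,\big]\subset(-1,1).
\]
As $\tau\to0$ we have $\theta\omega_k/\omega_z\to1$. So for small enough $\tau$, the conclusion of Lemma \ref{lem:peak} also holds for the new $Q_z$. Fix such a $\tau$, and take any $\alpha$ satisfying (\ref{eq:small}). Steps 1 and 2 and formula (\ref{eq:asf}) apply without change, with $\xi$ extended to $\R$ by $\xi(x)=\xi(x_I)$. For $x\in I$ we now have $E[Q_z(x,\eta)]=0$, so $E[u(x,\eta)]=\xi(x)-l(x)$ on $I$. \qed

\subsection{Proof of Corollary \ref{cor:two}}

Given $\eta$, the treatment takes $m\geq J$ distinct values, each with positive probability. The density of $X$ given $Z=z$ is positive almost everywhere, because $G$ has a positive density and both $r_z$ and $h_z$ are Lipschitz. So with probability one, given $X$, the control takes $m\geq K$ distinct values, each with positive probability. The Chebyshev property then gives nonsingularity of both matrices.

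By Theorem \ref{thm:test}(ii) there is a null function $u=p'a+b'q\in\cM^\alpha$ with $E[u(x,\eta)]\not\equiv0$. The outcome functions $p(x)'a(\eta)$ and $-b(x)'q(\eta)$ generate the same $Y$, and their ASFs differ by $E[u(x,\eta)]$. \qed

\subsection{Proof of Corollary \ref{cor:threshold}}

In Example \ref{ex:main}, $d$ and $D$ do not depend on $\lambda$. Hence neither do $\kappa$, $C_{JK}$ and $\theta=1-\Gamma^{-m-1}/2$. For $\lambda\leq(2m)^{-4}$ we have $\rho=4m^2\lambda\leq\lambda^{1/2}$, so Theorem \ref{thm:id} applies when $\alpha\log(1/\lambda)>c_2=2\log C_{JK}$. Assumption \ref{ass:focal} holds by Theorem \ref{thm:dense}(ii). Since $\Lambda=1/\lambda$, condition (\ref{eq:small}) holds when $\alpha\log(1/\lambda)<c_1=\frac12\log(1/\theta)$. \qed

\end{document}
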